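# The Limits of Multi-Rate Fluid Scheduling of Mixed-Criticality Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what the multi-rate fluid model of Ramanathan, Easwaran and Cho can guarantee for light dual-criticality implicit-deadline sporadic tasks on identical processors. Let $\Lambda$ be the normalized utilization of the low-criticality tasks, and let $A$ and $H<1$ be those of the high-criticality tasks in the two modes. As the largest utilization of a high-criticality task tends to zero, the worst-case schedulability threshold tends to exactly
$$\Lambda=(1-H)^{A/H}.$$
No number of rates improves this threshold. An explicit assignment attains it in the limit, for arbitrary periods and within the model's original number of windows. The speed-up bound in this limit is exactly $s^*=1.2101\ldots$, the root of $(s-1)\ln\frac{s}{s-1}=1/e$. By comparison, the dual-rate model still needs speed $4/3$, and every strategy based on the published multi-rate test needs speed above $1.27$. We also give an exact test for one processor when the high-criticality tasks share a period and the number of windows is unrestricted. Finally, for general task systems, we prove that optimal multi-rate assignment is strongly NP-hard on every fixed number of processors.

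## 1 Introduction

In Vestal's mixed-criticality (MC) model [13], a high-criticality task has two execution time estimates. Low-criticality tasks may be dropped once some job exceeds its smaller estimate. Fluid algorithms handle this mode switch by changing the rates at which tasks execute. The dual-rate model [8] changes each rate once. Its speed-up bound is $4/3$ [4], which no non-clairvoyant algorithm can improve over all task systems [3].

Ramanathan, Easwaran and Cho [11] generalized this to a multi-rate model, in which each high-criticality task follows a precomputed sequence of rates after the switch. They gave a sufficient test and an assignment strategy called SOMA. Although SOMA accepts more systems than any dual-rate strategy, its proven speed-up bound is again $4/3$. They left open the problem of finding an optimal assignment in polynomial time.

The bound $4/3$ cannot distinguish the two models. It is forced by a single high-criticality task that fills a processor, and additional rates are useless to such a task. They become useful when several tasks share a processor. We therefore compare the models on *light* tasks, whose individual utilizations are small.

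**Example 1.** Take one processor and two high-criticality tasks, each with period $1$ and estimates $0.2$ and $0.4$. The best dual-rate assignment leaves utilization $1/3$ for low-criticality tasks. Suppose instead that the two tasks run at rates $1/4$ and $3/8$ before the switch. After the switch, the first takes the whole processor for $0.2$ time units and then returns to rate $1/4$, while the second runs at rate $3/4$ for $4/15$ time units. This extends to a correct multi-rate assignment, which leaves utilization $3/8$. If the same load is split among eight identical tasks, the best value is $0.425\ldots$. With more tasks it tends to $\sqrt{0.2}=0.447\ldots$, well short of the clairvoyant value $0.6$.

Table 1 shows the general picture. Put $\alpha=A/H$. The thresholds of the dual-rate model, the multi-rate model and a clairvoyant scheduler are the **harmonic, geometric and arithmetic means** of $1$ and $1-H$, with weights $1-\alpha$ and $\alpha$.

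| Scheduler | Threshold for $\Lambda$ | Speed-up bound |
|---|---|---|
| Dual-rate | $\left(1-\alpha+\frac{\alpha}{1-H}\right)^{-1}$ | $4/3$ |
| Multi-rate with the test of [11] | not determined | above $1.27$, at most $4/3$ |
| Multi-rate | $(1-H)^{\alpha}$ | $1.2101\ldots$ |
| Clairvoyant | $1-\alpha+\alpha(1-H)$ | $1$ |

*Table 1. Worst-case guarantees as task utilizations tend to zero. The third row and the lower bound in the second row are new.*

**Contributions.**

- We derive a necessary test for high-criticality tasks with a common period. When their two estimates also have a common ratio, it implies $\Lambda\le(1-H)^\alpha$ (Sect. 3).
- We show that this test is exact on one processor if the number of windows is unrestricted. We then attain the geometric mean in the light-task limit, for arbitrary periods and any number of processors, with at most one window per high-criticality task (Sect. 4).
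- We obtain the exact speed-up bound for light tasks. Equivalently, their guaranteed normalized utilization rises from $3/4$ to $0.826\ldots$ and no further. We also prove that the test of [11] cannot reach this value (Sect. 5).
- We show that the polynomial-time optimal strategy sought in [11] does not exist unless P = NP (Sect. 6).

**Related Work.** Lee et al. [8] introduced the dual-rate model and an optimal polynomial-time assignment for it. Baruah, Easwaran and Guo [4] proved the bound $4/3$ through the simpler strategy MCF. The harmonic mean in Table 1 is a rewriting of the utilization test for EDF-VD [3]. Feasible systems that defeat the dual-rate model were studied in [10] and motivated [11], which is the closest work to ours. Agrawal and Baruah [1] separated the cost of non-clairvoyance from that of computational hardness. Scheduling MC job collections is strongly NP-hard [2], but that problem differs from rate assignment for implicit-deadline tasks. We know of no earlier guarantee below $4/3$ for light tasks, and no earlier hardness result, in the multi-rate model.

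Several of our tools have precedents. We account for carry-over work in the spirit of Ekberg and Yi [6], and we order tasks by Smith's ratio rule [12]. Our product test resembles the hyperbolic bound for rate-monotonic scheduling [5]. The hardness proof adapts the classical use of deadline jobs as separators in single-machine sequencing [7, 9].

**Organization.** Sect. 2 defines the model. Sects. 3 and 4 prove the two sides of the utilization threshold. Sect. 5 derives the speed-up bounds, Sect. 6 treats complexity, and Sect. 7 concludes.

## 2 System Model

A task $\tau_i$ has criticality LO or HI, and a minimum release separation $T_i$ that is also its relative deadline. Its worst-case execution times (WCETs) satisfy $0<C_i^L\le C_i^H\le T_i$, with $C_i^L=C_i^H$ for LO-tasks. There are $m$ identical processors and $n_H\ge1$ HI-tasks. Write $a_i=C_i^L/T_i$ and $h_i=C_i^H/T_i$, and put
$$\Lambda=\frac1m\sum_{\mathrm{LO}}a_i,\qquad A=\frac1m\sum_{\mathrm{HI}}a_i,\qquad H=\frac1m\sum_{\mathrm{HI}}h_i,\qquad \alpha=\frac AH.$$
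The first three are $U_L^L$, $U_H^L$ and $U_H^H$ in [11]. For a nonempty set $G$ of HI-tasks, let $a(G)$ and $h(G)$ be the unnormalized sums, and let $\alpha(G)=a(G)/h(G)$.

A system is *feasible* if $\max\{\Lambda+A,H\}\le1$. This is the usual clairvoyant benchmark for speed-up bounds.

**MC Modes.** Execution begins in LO-mode. The *mode switch* occurs when a HI-job has received $C_i^L$ units without completing, and all LO-tasks are then dropped. HI-jobs must always meet their deadlines. LO-jobs must meet theirs as long as no switch has occurred.

### 2.1 Multi-rate Fluid Model

An *assignment at speed $s$* gives each task a LO-mode rate $\theta_i\in(0,s]$. It also gives each HI-task a rate $\rho_i(t)\in[0,s]$, used $t$ time units after the switch. The rates must satisfy
$$\sum_i\theta_i\le ms,\qquad \sum_{\mathrm{HI}}\rho_i(t)\le ms\quad(t\ge0).\tag{1}$$
Capacity that a task leaves unused is not reassigned.

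The functions $\rho_i$ are constant on common *transition windows* $[W_{j-1},W_j)$, where $W_0=0$, and are constant after the last window. The model of [11] permits $n_H$ windows. We permit any finite number, and state how many each construction uses.

An assignment is *valid* if it meets all required deadlines in every scenario. The speed is $1$ unless stated otherwise. Working at speed $s$ is equivalent to dividing all WCETs and rates by $s$.

For a HI-task, define
$$S_i(t)=\int_0^t\rho_i(x)\,dx,\qquad L_i=T_i-C_i^L/\theta_i.$$
Thus $L_i$ is the time left to the deadline of a job of $\tau_i$ that triggers the switch.

**Lemma 1.** *An assignment is valid if $\theta_i\ge a_i$ for all tasks and every HI-task satisfies*
$$\theta_i z+S_i(T_i-z)\ge C_i^H\qquad(0\le z\le C_i^L/\theta_i),\tag{C}$$
$$S_i(r+T_i)-S_i(r)\ge C_i^H\qquad(r\ge0).\tag{T}$$
*Conversely, a valid assignment has $\theta_i\ge a_i$ for all tasks, and $S_i(L_i)\ge C_i^H-C_i^L$ for all HI-tasks.*

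*Proof.* Consider the jobs of a task in release order, so that each predecessor has completed. A job that completes in LO-mode takes at most $C_i^L/\theta_i\le T_i$ time units. A HI-job pending at the switch has some age $z\le C_i^L/\theta_i$, and is covered by (C). A job released $r$ time units after the switch is covered by (T).

For the converse, release a single job. If it needs $C_i^L$ units, we obtain $\theta_i\ge a_i$. If it needs $C_i^H>C_i^L$ units, it triggers the switch and must receive $C_i^H-C_i^L$ more units within time $L_i$. ∎

**The test of [11].** Count the unbounded interval after the last window as a further window, and define $k_i$ by $W_{k_i-1}<L_i\le W_{k_i}$. Besides (1) and $\theta_i\ge a_i$, the test requires the following of each HI-task.

- (R1) $S_i(L_i)\ge C_i^H-C_i^L$.
- (R2) $\rho_i(t)\ge\max\{\theta_i,h_i\}$ for all $t\ge W_{k_i-1}$.
- (R3) $S_i(W_{k_i-1})\ge h_iW_{k_i-1}$.
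- (R4) The rates of $\tau_i$ in windows $1,\dots,k_i$ are non-decreasing.

An assignment that passes this test is valid [11, Sect. 4]. SOMA returns only such assignments.

### 2.2 Dual-rate Fluid Model

A dual-rate assignment is one in which every $\rho_i$ is constant. We record its threshold for comparison. The sufficient direction uses the MCF assignment of [4].

**Proposition 1.** *Let $H<1$, and consider the condition $\Lambda\le(1-H)/(1-H+A)$. It is sufficient for a valid dual-rate assignment if all HI-tasks have $h_i\le H$. It is necessary if all HI-tasks have $a_i/h_i=\alpha<1$.*

*Proof.* For sufficiency, take $\rho_i=h_i/H$ and $\theta_i=\rho_i\,\phi(a_i/h_i)$, where $\phi(x)=xH/(1-H+xH)$. Then $\theta_i\ge a_i$ and (T) holds. Condition (C) is linear in $z$ and holds at both endpoints. Since $\phi$ is concave, $\sum_{\mathrm{HI}}\theta_i\le m\phi(\alpha)\le m(1-\Lambda)$. The LO-tasks can therefore run at rates $a_i$.

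For necessity, Lemma 1 gives $\rho_i/h_i>1-\alpha$ and $\theta_i\ge h_i\,\chi(\rho_i/h_i)$, where $\chi(x)=\alpha x/(x-1+\alpha)$. This function is convex and decreasing for $x>1-\alpha$. By Jensen's inequality and (1),
$$m(1-\Lambda)\ge\sum_{\mathrm{HI}}\theta_i\ge mH\chi(1/H)=\frac{mA}{1-H+A}.\qquad∎$$

## 3 Necessary Schedulability Test

A task with a small LO-mode rate reveals an overrun late. Tasks with still smaller rates relative to $a_i$ are unfinished at that moment, and they may overrun too. This gives one constraint per task, and the constraints multiply.

**Theorem 1.** *Suppose that $H<1$, the HI-tasks have a common period, and a valid assignment exists. Then the HI-tasks can be numbered so that*
$$\Lambda\prod_{k=1}^{n_H}\left(1+\frac{a_k}{m-E_k}\right)\le1,\qquad\text{where }E_k=h_1+\dots+h_k.\tag{2}$$
*If moreover $a_i/h_i=\alpha$ for all HI-tasks, then $\Lambda\le(1-H)^\alpha$.*

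*Proof.* Take the common period as the unit of time. Put $x_k=a_k/\theta_k$, and number the HI-tasks so that $1\ge x_1\ge\dots\ge x_{n_H}>0$. Let $R_k=m-\theta_1-\dots-\theta_k$.

Fix $k$. At time $0$, release one job of each of $\tau_1,\dots,\tau_k$, each needing its HI-WCET. No switch occurs before time $x_k$, so these jobs receive at most $(m-R_k)x_k$ units by then. They receive at most $m(1-x_k)$ further units before their deadline. Hence $E_k\le m-R_kx_k$. Substituting $x_k=a_k/\theta_k$ gives $\theta_k\ge R_ka_k/(m-E_k)$, and so
$$R_{k-1}=R_k+\theta_k\ge R_k\left(1+\frac{a_k}{m-E_k}\right).$$
Since $R_0=m$ and $R_{n_H}\ge m\Lambda$, inequality (2) follows.

Now let $a_k=\alpha h_k$ for all $k$. Bernoulli's inequality gives
$$1+\frac{\alpha h_k}{m-E_k}\ge\left(1+\frac{h_k}{m-E_k}\right)^{\alpha}=\left(\frac{m-E_{k-1}}{m-E_k}\right)^{\alpha}.$$
The product of the right-hand sides is $(1-H)^{-\alpha}$. ∎

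The proof uses nothing about HI-mode except the capacity of the platform. It therefore applies to every scheduler that limits the HI-tasks in LO-mode to fixed rates of total at most $m(1-\Lambda)$, even one that becomes clairvoyant at the switch.

## 4 Multi-rate Assignment Strategy

### 4.1 Tasks with a common period

We now make the recurrence in the preceding proof tight. After the switch, the tasks take turns receiving a burst of execution, and each then returns to its LO-mode rate. That rate can be below $h_i$, which endangers jobs released after the switch. We protect these jobs by repeating the pattern in later periods while gradually flattening it. To save windows, we allow a group of tasks to share a burst.

**Lemma 2.** *Let $G$ be a set of HI-tasks with a common period, partitioned into nonempty groups $G_1,\dots,G_K$. Put $E_k=h(G_1)+\dots+h(G_k)$. Let $c>h(G)$, and let $N$ be a positive integer with $c(1-1/N)\ge h(G)$. Then there are rates for $G$, with at most $N(K+1)$ windows, that satisfy $\theta_i\ge a_i$, (C), (T) and*
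$$\sum_{G}\rho_i(t)=c\quad(t\ge0),\qquad \sum_G\theta_i=c-c\prod_{k=1}^K\left(1+\frac{a(G_k)}{c-E_k}\right)^{-1}.$$

*Proof.* Let the period be $1$. Define
$$R_0=c,\qquad R_k=R_{k-1}\,\frac{c-E_k}{c-E_k+a(G_k)},\qquad x_k=\frac{c-E_k}{R_k},\qquad y_k=1-x_k.$$
Since $R_{k-1}x_k=c-E_k+a(G_k)$, we have
$$(R_{k-1}-R_k)\,x_k=a(G_k),\qquad R_{k-1}(y_k-y_{k-1})=h(G_k)-a(G_k).\tag{3}$$
In particular, $0=y_0\le y_1\le\dots\le y_K<1$.

*LO-mode rates.* For $\tau_i\in G_k$, set $\theta_i=a_i/x_k\ge a_i$. By (3), the rates in $G_k$ sum to $R_{k-1}-R_k$. The total is $c-R_K$, as claimed.

*HI-mode rates.* For $\tau_i\in G_k$, define
$$f_i(t)=\begin{cases}0,&0\le t<y_{k-1},\\ (h_i-a_i)/(y_k-y_{k-1}),&y_{k-1}\le t<y_k,\\ \theta_i,&y_k\le t<y_K,\\ \theta_i+R_Kh_i/h(G),&y_K\le t<1.\end{cases}$$
If the second interval is empty, then $h_i=a_i$ by (3).

On $[y_{k-1},y_k)$, group $G_k$ receives total rate $R_{k-1}$ and the earlier groups receive $c-R_{k-1}$. On $[y_K,1)$ the total is also $c$. Let $F_i(t)=\int_0^tf_i$. Using $R_Kx_K=c-h(G)$, we obtain
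$$g_i:=F_i(1)=c\,h_i/h(G).$$
For integers $p\ge0$ and $0\le t<1$, put $\lambda_p=\max\{0,1-p/N\}$ and
$$\rho_i(p+t)=\lambda_pf_i(t)+(1-\lambda_p)g_i.$$
These rates sum to $c$. They use at most $K+1$ windows in each of the first $N$ periods and are constant afterwards.

*Carry-over jobs.* Let $\tau_i\in G_k$ and $0\le z\le x_k$. Then $1-z\ge y_k$, so
$$S_i(1-z)=F_i(1-z)\ge h_i-a_i+\theta_i(x_k-z)=h_i-\theta_iz.$$
This is (C).

*Later jobs.* For $r=p+t$, integrating over $[r,p+1)$ and $[p+1,r+1)$ gives
$$S_i(r+1)-S_i(r)=g_i-(\lambda_p-\lambda_{p+1})\bigl(F_i(t)-g_it\bigr)\ge g_i(1-1/N)\ge h_i.$$
Here we used $F_i(t)\le g_i$ and $0\le\lambda_p-\lambda_{p+1}\le1/N$. This is (T). ∎

**Theorem 2.** *Suppose that $m=1$, $H<1$, and the HI-tasks have a common period. A valid assignment exists if and only if (2) holds for some numbering of the HI-tasks. In that case, $(n_H+1)\lceil1/(1-H)\rceil$ windows suffice.*

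*Proof.* Necessity is Theorem 1. For sufficiency, apply Lemma 2 with singleton groups, $c=1$ and $N=\lceil1/(1-H)\rceil$. By (2), the remaining LO-mode capacity is at least $\Lambda$. Give each LO-task rate $a_i$ and apply Lemma 1. ∎

We next show that small groups bring the product close to the geometric mean, even when the ratios $a_i/h_i$ differ. For $H<1$, let
$$\psi(x)=1-(1-H)^x.$$
This function is concave, with $\psi(0)=0$ and $\psi(1)=H$. Hence $\psi(x)\ge Hx$ on $[0,1]$. By Jensen's inequality, every partition $\mathcal P$ of the HI-tasks satisfies
$$\sum_{G\in\mathcal P}\frac{h(G)}{H}\,\psi(\alpha(G))\le m\,\psi(\alpha).\tag{4}$$

**Lemma 3.** *In Lemma 2, order the groups by non-increasing $\alpha(G_k)$. If $H<1$ and $c\ge h(G)/H+\max_kh(G_k)$, then $\sum_G\theta_i\le c\,\psi(\alpha(G))$.*

*Proof.* Put $c_0=h(G)/H$. Then $c-E_k\ge c_0-E_{k-1}$, and therefore
$$\ln\left(1+\frac{a(G_k)}{c-E_k}\right)\le\frac{a(G_k)}{c_0-E_{k-1}}\le\alpha(G_k)\int_{E_{k-1}}^{E_k}\frac{dx}{c_0-x}.$$
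The step function equal to $\alpha(G_k)$ on $[E_{k-1},E_k)$ is non-increasing and has mean $\alpha(G)$. The function $1/(c_0-x)$ is increasing. By Chebyshev's integral inequality, the sum over $k$ is at most
$$\alpha(G)\int_0^{h(G)}\frac{dx}{c_0-x}=-\alpha(G)\ln(1-H).$$
Substituting into Lemma 2 gives the claim. ∎

**Corollary 1.** *Let $m=1$, $H<1$ and $\Lambda\le(1-H)^\alpha$. If the HI-tasks have $p$ distinct periods and all have $h_i\le u$, then there is a valid assignment at speed $1+pu$ with at most $(n_H+p)\lceil1/(1-H)\rceil$ windows.*

*Proof.* Apply Lemmas 2 and 3 to each period class $G$, with singleton groups, $c=h(G)/H+u$ and $N=\lceil1/(1-H)\rceil$. The HI-mode rates sum to $1+pu$. By (4), the LO-mode rates, including rates $a_i$ for the LO-tasks, sum to at most $\psi(\alpha)+pu+\Lambda\le1+pu$. ∎

### 4.2 Light tasks with arbitrary periods

It remains to remove the dependence on the number of periods and to respect the limit of $n_H$ windows. Periods that carry substantial utilization have enough tasks to pay for their windows. The remaining tasks can be given early bursts at little cost.

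**Theorem 3.** *Let $K\ge2$ be an integer. Suppose that $H<1$, that $\Lambda\le(1-H)^\alpha$, and that every HI-task has $h_i\le\delta:=1/(6K^5)$. Then, for any $m$ and any periods, there is a valid assignment at speed $1+6/K$ with at most $n_H$ windows.*

*Proof.* Give every LO-task rate $a_i$. If $H\le1/K$, the constant rates $\theta_i=\rho_i=h_i$ suffice for the HI-tasks, because $\Lambda+H\le1+1/K$. Assume from now on that $H>1/K$.

*Step 1: Rounding periods.* Let $\sigma=1+1/K$. Replace the period of each HI-task by the largest integer power $P_i$ of $\sigma$ with $P_i\le T_i$, keeping $a_i$ and $h_i$ unchanged.

Suppose that some rates satisfy $\theta_i\ge a_i$, (C) and (T) for the rounded task. Multiply them by $T_i/P_i<\sigma$. The conditions now hold for the original WCETs with period $P_i$. They also hold with period $T_i$, since $S_i$ is non-decreasing. It is thus enough to treat the rounded tasks, at the cost of a factor $\sigma$ in all their rates.

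*Step 2: Bundles.* Put $\gamma=2K\delta$. Scan the tasks of each rounded period, and close a group whenever its HI-utilization reaches $\gamma$. Each closed group has at least $2K$ tasks and utilization in $[\gamma,2\gamma)$. Combine the closed groups of that period into as many disjoint *bundles* of $K$ groups as possible. Call the tasks left over *residual*. Each bundle has utilization below $2K\gamma=4K^2\delta$, and so does the set of residual tasks of any one period.

Apply Lemmas 2 and 3 to each bundle $G$, with
$$c=(1+2/K)\,h(G)/H,\qquad N=K.$$
Lemma 2 applies because $(1+2/K)(1-1/K)\ge1$. Lemma 3 applies because each group has utilization below $2\gamma\le2h(G)/K$. Every resulting rate is at most $c\le8K^3\delta\le1$. The bundle contributes at most $K(K+1)\le2K^2\le|G|$ window boundaries.

*Step 3: Residual tasks.* Let $P^{(1)}<P^{(2)}<\cdots$ be the rounded periods that have residual tasks. Put $t_0=0$ and $t_j=P^{(j)}/K$. Then
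$$t_j-t_{j-1}\ge t_j(1-1/\sigma)=\frac{P^{(j)}}{K(K+1)}.$$
Give a residual task of period $P^{(j)}$ the LO-mode rate $\theta_i=a_iK/(K-1)$. In HI-mode, give it rate $h_i$ throughout, plus an extra $K(K+1)h_i$ during $[t_{j-1},t_j)$. All these rates are at most $1$.

Condition (T) holds because $\rho_i\ge h_i$. In (C) we have $P^{(j)}-z\ge t_j$, and the burst alone supplies at least $h_iP^{(j)}$ by time $t_j$. So (C) holds too.

Bursts of different periods are disjoint. The total extra rate at any time is therefore at most
$$K(K+1)\cdot4K^2\delta\le6K^4\delta=1/K.$$
Each period with residual tasks contributes one boundary $t_j$. Together with Step 2, this gives at most $n_H$ windows.

*Step 4: Platform capacity.* The HI-mode rates of the rounded tasks sum to at most
$$(1+2/K)m+1/K\le(1+3/K)m.$$
In LO-mode, a residual task has
$$\theta_i\le(1+2/K)\,a_i\le(1+2/K)\,\frac{h_i}{H}\,\psi(a_i/h_i).$$
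Apply (4) to the partition into bundles and single residual tasks. With Lemma 3, this bounds the LO-mode rates of the rounded HI-tasks by $(1+2/K)\,m\psi(\alpha)$ in total. The LO-tasks use $m\Lambda\le m(1-\psi(\alpha))$. Since $\sigma(1+3/K)\le1+6/K$, the rates scaled as in Step 1 satisfy (1) at speed $1+6/K$. Lemma 1 completes the proof. ∎

**Corollary 2 (Utilization threshold).** *Fix $0<A\le H<1$ and $\Lambda\ge0$.*

*(a) If $\Lambda<(1-H)^{A/H}$, there is a $u>0$ with the following property. For every $m$, every system with these normalized utilizations whose HI-tasks have $h_i\le u$ has a valid assignment at unit speed with at most $n_H$ windows.*

*(b) If $\Lambda>(1-H)^{A/H}$, then for every $m$ and $u>0$, some system with these normalized utilizations and all $h_i\le u$ has no valid assignment.*

*Proof.* For (a), choose $K$ so large that $s=1+6/K$ satisfies $sH<1$ and $s\Lambda\le(1-sH)^\alpha$. Let $u=1/(6sK^5)$. Multiply all WCETs by $s$, apply Theorem 3, and divide the rates by $s$. A scaled LO-task may have utilization up to $s$, which the construction accommodates at speed $s$.

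For (b), take sufficiently many identical HI-tasks and identical LO-tasks, and apply Theorem 1. ∎

## 5 Speed-up Bounds for Light Tasks

For $0<\alpha<1$, let $\tau(m,n,\alpha)$ consist of $mn$ HI-tasks with $(a_i,h_i)=(\alpha/n,1/n)$ and $mn$ LO-tasks of utilization $(1-\alpha)/n$. All periods are $1$. Since $\Lambda+A=H=1$, this system is feasible.

It can even be scheduled at unit speed without clairvoyance. Place $n$ tasks of each kind on each processor and give HI-jobs priority. Neither the HI-jobs alone, nor all jobs in LO-mode, release more than one unit of work on a processor in any interval $[t,t+1)$. The corresponding busy periods therefore last at most one time unit. The lower bounds below thus also hold relative to the best non-clairvoyant scheduler.

The function $x\ln(1+1/x)$ increases from $0$ to $1$ on $(0,\infty)$. Hence there is a unique $s^*>1$ with
$$(s^*-1)\ln\frac{s^*}{s^*-1}=\frac1e,$$
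and numerically $s^*=1.2101\ldots$.

**Theorem 4.**

*(a) For every $s>s^*$ there is a $u>0$ with the following property. For every $m$, every feasible system whose HI-tasks have $h_i\le u$ has a valid assignment at speed $s$ with at most $n_H$ windows.*

*(b) For every $m$ and $u>0$, there is a feasible system with all $h_i\le u$ that has no valid assignment at any speed below $s^*$, whatever the number of windows.*

*Proof.* Put $\beta=1/s^*$ and $\kappa=-\ln(1-\beta)/\beta>1$. The equation for $s^*$ says that $\kappa(1-\beta)=1/e$. Taking logarithms gives $\beta=(1+\ln\kappa)/\kappa$. The convex function $x+e^{-\kappa x}$ is minimized at $A^*=(\ln\kappa)/\kappa\in(0,\beta)$, so
$$x+e^{-\kappa x}\ge\beta,\quad\text{with equality at }x=A^*.\tag{5}$$

For (a), divide all WCETs by $s^*$, so that $\Lambda+A\le\beta$ and $H\le\beta$. The function $-\ln(1-H)/H$ is increasing. Together with (5), this gives
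$$(1-H)^{A/H}\ge e^{-\kappa A}\ge\beta-A\ge\Lambda.$$
Choose $K\ge2$ with $s^*(1+6/K)\le s$, let $u=1/(6K^5)$, and apply Theorem 3.

For (b), let $\alpha^*=A^*/\beta=0.428\ldots$, and take $\tau(m,n,\alpha^*)$ with $n\ge1/u$. A valid assignment remains valid at higher speeds, so it suffices to consider $1<s<s^*$. Theorem 1, applied after dividing all WCETs by $s$, requires
$$(1-\alpha^*)/s\le(1-1/s)^{\alpha^*}.$$
By (5), equality holds at $s=s^*$. The left side strictly decreases with $s$ and the right side increases. The inequality therefore fails for $s<s^*$. ∎

By Proposition 1, the dual-rate model needs speed $4/3$ on $\tau(m,n,1/3)$ for every $n$. The same systems show that no better optimizer for the test of [11] can reach $s^*$. The obstacle is (R2), which forbids a task to fall below rate $h_i$ after time $L_i$.

**Theorem 5.** *For any $m$, $n$ and number of windows, an assignment for $\tau(m,n,1/3)$ that passes the test of [11] requires speed*
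$$s\ge\frac59\left(\frac2{\sqrt3}+\frac{17}{15}\right)>1.27.$$

*Proof.* Put $d=2/\sqrt3+7/15<5/3$. We claim that every HI-task satisfies
$$\theta_i+S_i(4/5)\ge d\,h_i.$$
Write $x=1-L_i$, so that $\theta_i=h_i/(3x)$. If $L_i>4/5$, then $\theta_i>5h_i/3$ and the claim holds. Otherwise, (R1) and (R2) give
$$S_i(4/5)\ge\tfrac23h_i+\left(\tfrac45-L_i\right)h_i=\left(x+\tfrac7{15}\right)h_i,$$
and the claim follows from $x+1/(3x)\ge2/\sqrt3$.

Now sum over the HI-tasks. Their LO-mode rates total at most $m(s-2/3)$, and their supplies $S_i(4/5)$ total at most $4ms/5$. Hence $9s/5-2/3\ge d$. ∎

**Dependence on periods.** Our threshold is a worst case, and particular systems can do better. Give the HI-tasks of $\tau(m,n,1/3)$ distinct powers of two as periods, keep their utilizations, and let $n\ge6K^5$. Every HI-task is then residual in the construction of Theorem 3. Steps 1 and 3 use total rate at most $\sigma(1+2/K)mA+m\Lambda$ in LO-mode and $\sigma(m+1/K)$ in HI-mode, so speed $1+6/K$ suffices. The dual-rate model still needs $4/3$. On individual systems, the advantage of multiple rates can thus approach $4/3$, the largest factor that [4] permits.

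## 6 Complexity of Multi-rate Assignment

When $L_i$ is small compared with $T_i$, the rate $\theta_i=C_i^L/(T_i-L_i)$ is almost linear in $L_i$. Minimizing the LO-mode rates then resembles minimizing the weighted completion time of the bursts. Tasks with shorter periods impose deadlines on this sequencing problem. We use them to cut the sequence into blocks of equal size.

**Theorem 6.** *For every fixed $m\ge1$, deciding whether a system has a valid assignment is strongly NP-hard. This holds with or without the limit of $n_H$ windows, and with or without the requirement to pass the test of [11]. In each variant, the minimum speed has no fully polynomial-time approximation scheme unless P = NP.*

*Proof.* An instance of 3-Partition consists of integers $p_1,\dots,p_{3q}\in(B/4,B/2)$ with sum $qB$, where $B$ is a positive integer. Deciding whether they can be split into $q$ sets of sum $B$ is strongly NP-complete [7]. By scaling, assume that $B$ and all $p_j$ are multiples of $3$. Put
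$$X=p_0=100q^3B^2,\qquad P=X+qB,\qquad Z=160X^3,\qquad \xi=Z^{-3},$$
$$b_k=X+(k-1)B,\qquad D_k=b_k+k+1,\qquad V=\frac12\Bigl(P^2+\sum_{j=0}^{3q}p_j^2\Bigr)+\frac{Bq(q+1)}2.$$
Note that $P+q+1\le2X$, and that $X\le D_k\le2X$ for $1\le k\le q$. The HI-tasks are as follows.

| Tasks | $T_i$ | $C_i^L$ | $C_i^H$ |
|---|---|---|---|
| One *item* for each $j=0,\dots,3q$ | $Z$ | $p_j$ | $2p_j$ |
| A pair of *markers* for each $k=1,\dots,q$ | $D_k$ | $\xi$ | $\xi+1/2$ |
| $m-1$ *fillers* | $1$ | $1/2$ | $1$ |

There is one LO-task, with period $Z^2$ and utilization $1-P/Z-(V+1)/Z^2$. Multiplying all times by $Z^3$ makes the parameters integers bounded by a polynomial in $q$ and $B$.

Let $\varepsilon=1/(2mZ^2)$. The theorem follows from two claims.

1. If a partition exists, some assignment at unit speed with at most $n_H$ windows passes the test of [11].
2. If any valid assignment exists at speed $1+\varepsilon$, a partition exists.

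Given an ordering of the items, let $Q_j$ be the sum of their sizes $p$ up to and including item $j$. Both claims use the identities
$$\sum_jp_jQ_j=\frac12\Bigl(P^2+\sum_jp_j^2\Bigr),\qquad \theta_j=\frac{p_j}{Z-L_j}=\frac{p_j}Z+\frac{p_jL_j}{Z^2}+\frac{p_jL_j^2}{Z^2(Z-L_j)}.\tag{6}$$

**Proof of Claim 1.** The LO-task runs at its utilization. Fillers run at rate $1$ in both modes, which satisfies (R1)–(R4).

*HI-mode rates.* The other HI-tasks receive consecutive bursts after the switch. The order is item $0$, marker pair $1$, the items of the first set, marker pair $2$, the items of the second set, and so on. The burst of item $j$ has size $p_j$. The burst of a pair has size $1$, shared equally. Put
$$\zeta_0=\frac1{10X^2},\qquad\zeta=\frac1{20q^2B^2}.$$
Serve the first burst at rate $1/(1+\zeta_0)$ and all others at rate $1/(1+\zeta)$. In addition, each item receives a base rate $h_j$ at all times. Each marker receives a base rate $h_i$ from the start of its burst onwards.

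During the first burst, the base rates total $2P/Z\le\zeta_0/2$. Later they total at most $2P/Z+2q/X\le\zeta/2$. Since $1/(1+x)\le1-x/2$ on $[0,1]$, the items and markers together never use rate above $1$.

*LO-mode rates.* For each item and marker, let $L_i$ be the end of its burst, and set $\theta_i=C_i^L/(T_i-L_i)$. If the bursts ran at rate $1$, item $0$ would end at $X$, pair $k$ at $D_k-1$, and item $j$ of the $k$-th set at $Q_j+k$. The slower service delays item $0$ by $1/(10X)$. It delays every other burst by at most
$$\frac1{10X}+\zeta(qB+q)\le\frac1{10X}+\frac1{10qB}\le\frac12.$$
A marker thus has $L_i\le D_k-1/2$ and $a_i\le\theta_i\le2\xi\le h_i$. An item has $L_j\le2X$ and $a_j\le\theta_j\le h_j$. By the first identity in (6),
$$\sum_jp_jL_j\le V+\frac P{10X}+\frac1{10}\le V+0.3.$$
In the second identity, the last terms sum to at most $16X^3/Z^3=0.1/Z^2$. The marker rates sum to at most $4q\xi\le0.1/Z^2$. Items and markers therefore use at most $P/Z+(V+0.5)/Z^2$ in LO-mode, and (1) holds.

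*The test.* Place a window boundary at the end of every burst, and another $1/Z$ before the end of each marker burst. This gives $5q+1\le n_H$ windows. Conditions (R1), (R2) and (R4) hold by construction. For items, (R3) follows from the base rate. For a marker, $W_{k_i-1}=L_i-1/Z$, and
$$h_iW_{k_i-1}\le\Bigl(\frac12+\xi\Bigr)\Bigl(1-\frac1{2D_k}\Bigr)\le\frac12+\xi-\frac1{8X}\le\frac12-\frac1Z\le S_i(W_{k_i-1}).$$

**Proof of Claim 2.** Take a valid assignment at speed $s=1+\varepsilon$.

*Fillers.* By Lemma 1, a filler has $L_i\ge1/(2s)$, and hence $\theta_i\ge s/(2s-1)\ge1-\varepsilon$. By (1), the LO-mode rates of the items total at most
$$P/Z+(V+1)/Z^2+2m\varepsilon=P/Z+(V+2)/Z^2.$$
The second identity in (6) now gives
$$\sum_jp_jL_j\le V+2.\tag{7}$$

An item can trigger the switch, and a filler can then release jobs at times $0,1,2,\ldots$ after it. A filler therefore has $S_i(\lceil t\rceil)\ge\lceil t\rceil$. Its rate is at most $s$, so $S_i(t)\ge t-\varepsilon$. Consequently, for $t\le Z$, the total supply to items and markers by time $t$ is at most
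$$mst-(m-1)(t-\varepsilon)\le t+m\varepsilon(t+1)\le t+1/Z.$$

*Markers.* Order the items by non-decreasing $L_j$. Let $r_j$ be the number of pairs with $D_k\le L_j$. By Lemma 1, the items up to $j$ are supplied at least $Q_j$ by time $L_j$, and these pairs are supplied at least $r_j$. Hence
$$L_j\ge Q_j+r_j-1/Z.\tag{8}$$
Let $\nu(x)$ be the number of $k\in\{1,\dots,q\}$ with $b_k<x$. We claim that $r_j\ge\nu(Q_j)$. Otherwise $k=r_j+1\le q$ satisfies $b_k<Q_j$, and so $Q_j\ge b_k+3$ by divisibility. Then (8) gives $L_j\ge D_k$. This implies $r_j\ge k$, a contradiction.

*The partition.* The intervals $(Q_j-p_j,Q_j]$ partition $(0,P]$, and $\nu$ is non-decreasing. Thus
$$\sum_jp_j\,\nu(Q_j)\ge\int_0^P\nu(x)\,dx=\frac{Bq(q+1)}2.$$
Suppose that some $b_k$ lies strictly between $Q_j-p_j$ and $Q_j$. Then $\nu\le\nu(Q_j)-1$ on $(Q_j-p_j,b_k]$, which has length at least $3$. The sum then exceeds the integral by at least $3$. By (6) and (8),
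$$\sum_jp_jL_j\ge V+3-P/Z>V+2,$$
contradicting (7).

Therefore each of $b_1,\dots,b_q$ is a prefix sum, as is $b_{q+1}=P$. The items between two consecutive ones have total size $B$. They exclude item $0$, since $X>B$. These $q$ sets form the required partition. ∎

## 7 Summary

For light tasks, multiple rates after the mode switch raise the worst-case utilization threshold from a harmonic mean to a geometric mean. They lower the speed-up bound from $4/3$ to exactly $1.2101\ldots$. The original $n_H$ windows suffice to approach this limit, but the test of [11] does not. Going below it requires giving up fixed LO-mode rates. For general task systems, finding an optimal assignment is strongly NP-hard.

Our guarantee for arbitrary periods is asymptotic. Theorem 3 needs extra speed $O(u^{1/5})$ when HI-task utilizations are at most $u$, whereas Corollary 1 needs only $O(u)$ on one processor with a bounded number of periods. We leave open the true rate of convergence and the complexity of finding the best numbering in (2).
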